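# Extreme Rays and the Complexity of Benders' Optimality Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischetti, Salvagnin and Zanette proved that finding a violated Benders' optimality cut is strongly NP-hard if feasibility cuts are violated too. We determine how the difficulty depends on the number $k$ of violated feasibility cuts, counted as extreme rays of the dual slave polyhedron. For network slaves of size $N$ with polynomially bounded integer data, and for every fixed $k\ge1$, the problem can be solved in time $N^{k+1+o(1)}$, and the exponent $k+1$ is optimal under the Strong Exponential Time Hypothesis. With binary-encoded data and a given bound $k$ as parameter, the problem is W[P]-complete. These lower bounds hold under all the restrictions of the earlier theorem.

We also consider optimality cuts that define facets of the epigraph of the slave value function. For these, a single extreme ray suffices for strong NP-hardness, and a single extreme ray with two master variables suffices for NP-hardness. For full-dimensional epigraphs, this problem is polynomial if no feasibility cut is violated or if there is only one master variable.

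**Keywords** Benders' Decomposition, Cutting Planes, Parameterized Complexity, Fine-Grained Complexity

## 1 Introduction

Benders' decomposition [2] replaces the continuous variables of a Mixed-Integer Program (MIP) by two families of inequalities. Optimality cuts come from the vertices of a dual polyhedron, and feasibility cuts come from its extreme rays. If the current master solution satisfies all feasibility cuts, one Linear Program (LP) gives a most violated optimality cut. Otherwise that LP is unbounded and does not identify the best vertex.

Fischetti, Salvagnin and Zanette [9, Theorem 1] showed that this difficulty is intrinsic. Finding a violated optimality cut is strongly NP-hard, even with a totally unimodular slave matrix, slave costs in $\{0,-1\}$, an all-one master point, and a nonnegative integer estimate of the slave cost. Their reduction is from Hamiltonian Path, and every directed cycle of the input graph gives a violated feasibility cut, so there may be exponentially many. Three questions remain:

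i) *What does each violated feasibility cut cost?* For network slaves with small integer data, we show that the answer is one factor of the instance size. With a fixed number $k\ge1$ of such cuts, the exponent of the running time is exactly $k+1$, assuming the Strong Exponential Time Hypothesis (Theorems 1 and 2).

ii) *Can enumeration be avoided for general data?* With parameter $k$, the problem is W[P]-complete. Moreover, the exponent of enumeration can be reduced by a constant factor if and only if the same is true for the satisfiability of arbitrary Boolean circuits (Theorem 2 and Corollary 1).

iii) *What if the cut must be facet-defining?* Then strong NP-hardness already holds when the whole reformulation has one feasibility cut. Ordinary NP-hardness persists if, in addition, there are only two master variables (Theorem 3).

The lower bounds in (i) and (ii) keep every restriction of [9, Theorem 1].

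The closest earlier work concerns the vertices of general polyhedra. Fukuda, Liebling and Margot [11] proved that optimizing over the vertices of an unbounded polyhedron is strongly NP-hard. Boros, Elbassioni, Gurvich and Tiwary [3] proved that even approximating the largest support of a vertex is hard. These results do not bound the number of rays. Angulo, Ahmed, Dey and Kaibel [1] studied optimization over the vertices of a polytope outside a given list. They proved polynomiality for lists of fixed length when the polytope is described explicitly, and NP-hardness for one forbidden vertex when it is given by an extended formulation. Our enumeration adapts their argument, and our result in (iii) parallels their hardness result. To our knowledge, no tight exponent or parameterized completeness result was known for the separation of optimality cuts.

Section 2 fixes the notation and the complexity assumptions. Section 3 gives the algorithm, and Section 4 the matching lower bounds. Facet-defining cuts are treated in Section 5, and Section 6 concludes.

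## 2 The separation problem

Consider the MIP with rational data

$$
\min\{c^Tx+d^Ty:\ Ax\ge b,\ Tx+Qy\ge r,\ x\ge0\text{ integer},\ y\ge0\},
$$

with $n\ge1$ master variables $x$, $t$ continuous variables $y$, and $m$ rows in $Q$. We assume that the *dual slave polyhedron*

$$
D:=\{\pi\in\mathbb R^m:\ Q^T\pi\le d,\ \pi\ge0\} \tag{1}
$$

is nonempty. Let $U$ be its set of vertices, and let $V$ contain one generator of each extreme ray of its recession cone. The *optimality* and *feasibility cuts* are, respectively,

$$
\eta\ge u^T(r-Tx)\quad(u\in U),\qquad\qquad v^T(r-Tx)\le0\quad(v\in V). \tag{2}
$$

Given $(x^*,\eta^*)$ with $x^*\ge0$, put $w:=r-Tx^*$. The *separation problem* asks whether $w^Tu>\eta^*$ for some $u\in U$. Our lower bounds apply to this decision problem, while the algorithms of Section 3 return a vertex maximizing $w^Tu$.

By the *number of violated feasibility cuts* we mean $|\{v\in V:w^Tv>0\}|$. Two rays are thus counted separately even if they yield the same inequality in $x$. When a bound $k$ on this number is part of the input, it is a promise and need not be verified.

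Let $N$ be $m+n+t$ plus the number of nonzeros in $T$ and $Q$. Let $L$ be the bit length of the input, with matrices stored in sparse form. We have a *network slave* if every column of $Q$ has at most one $+1$, at most one $-1$, and no other nonzero entry. Then $Q$ is totally unimodular, and the LP in $y$ is a minimum-cost flow problem.

We use the following standard notions and results.

- The *Strong Exponential Time Hypothesis* (SETH) [14] asserts that, for every $\varepsilon>0$, there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.
- The class W[P] consists of the parameterized problems decidable in time $f(k)L^{O(1)}$ with $f(k)\log L$ nondeterministic bits, for some computable $f$. Deciding whether a Boolean circuit accepts an input with exactly $k$ ones is W[P]-complete [10].
- Maximum flows and minimum-cost flows in networks with $O(N)$ arcs and polynomially bounded integer data can be computed deterministically in time $N^{1+o(1)}$ [4, Theorem 1.1].

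**Example**

Let $D=\{(z_1,z_2,\sigma):0\le z_j\le1,\ z_j\le\sigma\ (j=1,2)\}$, with objective $2\sigma-z_1-z_2$. There is one extreme ray, and the objective is unbounded along it. At a vertex, however, $\sigma=\max\{z_1,z_2\}$. The best vertices are therefore those with exactly one $z_j$ equal to one. The same holds with any number of variables $z_j$, so one violated feasibility cut can force a choice among many alternatives. □

## 3 Branching on feasibility cuts

A vertex other than a forbidden one lies on a facet that misses the forbidden one. This is the idea behind [1, Proposition 6]. We apply it to the violated rays, which are discovered during the search.

**Theorem 1** *Suppose that at most $k$ feasibility cuts are violated.*

*(a) A vertex of $D$ maximizing $w^Tu$ can be found in time $N^kL^{O(1)}$, without knowing $k$.*

*(b) For every fixed $k\ge1$, time $N^{k+1+o(1)}$ suffices for network slaves whose data, including $x^*$ and $\eta^*$, are integers polynomially bounded in $N$.*

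*Proof* (a) Write the $m+t$ inequalities in (1) as $G\pi\le h$. For a set $J$ of rows, define

$$
F_J:=\{\pi\in D:G_j\pi=h_j\ \ \forall j\in J\},\qquad \omega(J):=\sup\{w^T\pi:\pi\in F_J\}.
$$

We build a search tree with root $J=\emptyset$. If $F_J$ is empty, the node is discarded. If $\omega(J)$ is finite, we record an optimal vertex of $F_J$, which is a vertex of $D$. Otherwise we compute an extreme ray $v$ of $F_J$ with $w^Tv>0$, and create a child $J\cup\{j\}$ for every row $j$ with $G_jv<0$. The recession cone of $F_J$ is a face of that of $D$, so $v$ gives a violated feasibility cut.

Every vertex $u$ of $F_J$ belongs to a child. Indeed, $Gv\le0$, and if all rows tight at $u$ had $G_jv=0$, then both points $u\pm\varepsilon v$ would lie in $D$ for small $\varepsilon>0$. Hence the best recorded vertex is optimal over $U$.

Let $v^1,v^2,\dots$ and $j_1,j_2,\dots$ be the rays and rows chosen along a path. We have $G_{j_a}v^a\ne0$, and $G_{j_a}v^{a'}=0$ for $a'>a$. The rays are therefore linearly independent, and the depth is at most $\min\{k,m\}$. The tree has at most $(m+t+1)^k\le N^k$ nodes, each handled in polynomial time. This proves (a), together with the identity

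$$
\max_{u\in U}w^Tu=\max\{\omega(J):\ |J|\le\min\{k,m\},\ \omega(J)\text{ finite}\}. \tag{3}
$$

(b) We evaluate the at most $N^k$ sets $J$ in (3) directly. Add a ground node with $\pi_0=0$. Then $F_J$ is described by $O(N)$ inequalities of the form $\pi_i-\pi_j\le h_e$, including the nonnegativity constraints and the reversed rows of $J$. Each gives an arc $(i,j)$ of cost $h_e$. The dual of the LP defining $\omega(J)$ is the uncapacitated minimum-cost flow problem with net supply $w_i$ at each node $i\ne0$.

The face $F_J$ is empty exactly when there is a negative cycle, which we test by a minimum-cost circulation with unit capacities. If there is none, imposing capacity $\|w\|_1$ on every arc changes neither feasibility nor the optimal value of the flow problem. A maximum flow then decides whether $\omega(J)$ is finite, and a minimum-cost flow gives its value. Each $J$ thus takes time $N^{1+o(1)}$.

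For the best $J$, the Bellman–Ford algorithm on the residual network of the uncapacitated problem gives an optimal $\pi\in F_J$ in $O(N^2)$ steps. If the graph of tight constraints is disconnected, choose a component without the ground node, and lower all its potentials equally until a new constraint becomes tight. Nonnegativity ensures that this happens. Small moves in both directions stay in $F_J$, so the objective does not change. After at most $m$ moves of $O(N)$ steps each, the graph is connected and $\pi$ is a vertex. Since $k\ge1$, this work is within the stated bound. □

## 4 Optimality cuts and Boolean circuits

We now show that Theorem 1 is essentially the best possible. As in the example, $k$ rays make $k$ independent choices, and the rest of $D$ carries out a computation on them.

We use implication constraints as in Picard's closure model [17]. We also use geometrically decreasing weights, as in the simulation of circuits by flows due to Goldschlager, Shaw and Staples [13]. Here, however, the input of the computation is itself being optimized, and the large weights of early gates must not favor one input over another. We therefore use one coordinate for each possible value of each intermediate result, so that all correct computations pay the same amount.

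A *program* is a sequence of *registers*. Each register $R$ has a finite nonempty value set $\operatorname{val}(R)$ and is of one of three types:

- an *input*, whose value is chosen freely;
- a *map* $R=f(R')$, where $R'$ is an earlier register and $f:\operatorname{val}(R')\to\operatorname{val}(R)$ is given by a table;
- a *tuple* $R=(R^1,\dots,R^q)$ of earlier registers, whose value set is the product of theirs.

The inputs are $R_1,\dots,R_k$, with $k\ge1$, and have depth 0. The depth of any other register is one more than the largest depth of its arguments. Let $H$ be the maximum depth.

A program also has a list of *tests*. A test $\tau$ is a set of pairs $(R,a)$. A choice of the inputs *passes* $\tau$ if $R$ takes value $a$ for every $(R,a)\in\tau$.

Given a program, introduce a variable $\pi_{R,a}\in[0,1]$ for every register $R$ and every $a\in\operatorname{val}(R)$, and a variable $\pi_\tau\in[0,1]$ for every test. Let $B$ be the number of these variables. Add variables $\sigma_1,\dots,\sigma_k\ge0$, and define $D$ by these bounds together with

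$$
\begin{aligned}
\pi_{R_i,a}&\le\sigma_i &&\text{for each input }R_i,\\
\pi_{R',a}&\le\pi_{R,f(a)} &&\text{for each map }R=f(R'),\\
\pi_{R,(a_1,\dots,a_q)}&\le\pi_{R^j,a_j} &&\text{for each tuple }R=(R^1,\dots,R^q)\text{ and each }j,\\
\pi_\tau&\le\pi_{R,a} &&\text{for each test }\tau\text{ and each }(R,a)\in\tau,
\end{aligned} \tag{4}
$$

where the first three families range over all values.

This is a network slave with $d\in\{0,1\}^t$. Its extreme rays are the $k$ unit vectors of the variables $\sigma_i$. Its vertices are exactly the feasible 0–1 points with $\sigma_i=\max_a\pi_{R_i,a}$ for all $i$. Indeed, vertices are integer by total unimodularity, and a larger $\sigma_i$ could be moved in both directions. Conversely, each such point is determined by its tight constraints.

Put $s_R:=\sum_a\pi_{R,a}$, and define the *defect* of a register by

$$
\delta_R:=\begin{cases}
s_R+1-2\sigma_i&\text{if }R\text{ is the input }R_i,\\
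s_R-1&\text{if }R\text{ is a map},\\
1-s_R&\text{if }R\text{ is a tuple}.
\end{cases}
$$

With $K:=B+1$, consider the affine function

$$
\Phi:=\sum_\tau\pi_\tau-\sum_RK^{H+1-\operatorname{depth}(R)}\,\delta_R. \tag{5}
$$

**Lemma 1** *At every vertex with a nonzero defect, $\Phi<0$. The maximum of $\Phi$ over the vertices equals the largest number of tests passed by one choice of the inputs.*

*Proof* Fix a vertex. Say that $R$ *holds* $a$ if $\pi_{R,a}=1$ and $s_R=1$. We make three observations.

- An input has defect 1 if $s_R=0$, and defect $s_R-1$ otherwise. So $\delta_R\ge0$, with equality exactly when $R$ holds a value.
- If $R=f(R')$ and $R'$ holds $a$, then (4) forces $\pi_{R,f(a)}=1$. So $\delta_R\ge0$, with equality exactly when $R$ holds $f(a)$.
- If the arguments of a tuple $R$ hold $a_1,\dots,a_q$, then (4) forces all its variables other than $\pi_{R,(a_1,\dots,a_q)}$ to zero. So $\delta_R\ge0$, with equality exactly when $R$ holds $(a_1,\dots,a_q)$.

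Suppose that some defect is nonzero, and let $\ell$ be the least depth at which this occurs. By induction, all registers of smaller depth hold values. Hence all defects at depth $\ell$ are nonnegative, and one is at least 1. Every deeper register has $-\delta_R\le|\operatorname{val}(R)|$, and every test variable is at most 1. Consequently

$$
\Phi\le-K^{H+1-\ell}+BK^{H-\ell}<0.
$$

If all defects vanish, the registers hold the values computed from some choice of the inputs. Then $\Phi=\sum_\tau\pi_\tau$, and (4) allows $\pi_\tau=1$ only for tests that are passed. Conversely, take any choice of the inputs, let every register hold its computed value, set all $\sigma_i=1$, and set $\pi_\tau=1$ exactly for the passed tests. This is a vertex at which $\Phi$ is the number of passed tests. □

It remains to choose the programs. For the bound under SETH we split the variables of a formula into blocks, following Pătraşcu and Williams [16]. The rays select assignments for $k$ blocks, and the tests search one more block without using a ray. This gives the exponent $k+1$.

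**Theorem 2** *Consider the separation problem for network slaves with $T=I$, $x^*=\mathbf 1$, and $\eta^*$ a nonnegative integer, restricted to either of the following families:*

*(F1) $d\in\{0,1\}^t$, and there are exactly $k$ feasibility cuts, all of them violated;*

*(F2) $d\in\{0,-1\}^t$, and exactly $k$ feasibility cuts are violated.*

*For each family, the following statements hold.*

*(a) Assuming SETH, for every fixed $k\ge1$ and $\varepsilon>0$ there is no algorithm with running time $O(N^{k+1-\varepsilon})$, even for integer data of absolute value $O(N^5)$.*

*(b) With binary-encoded data and parameter $k$, the problem is W[P]-complete. Membership in W[P] holds for arbitrary slaves with at most $k$ violated feasibility cuts.*

*(c) If $k$ is unrestricted, the problem is strongly NP-hard.*

*Proof* We first turn a program into an instance of each family that has a violated optimality cut if and only if some choice of the inputs passes a test.

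For (F1), use the polyhedron (4). Write $\Phi(\pi)=w^T\pi-\eta^*$, where $\pi$ now includes the coordinates $\sigma_i$. Set $T:=I$, $x^*:=\mathbf 1$ and $r:=w+\mathbf 1$. The origin is a vertex at which the inputs have defect 1, so $\eta^*=-\Phi(0)$ is a positive integer. Each $\sigma_i$ has coefficient $2K^{H+1}$ in $w$, so all $k$ feasibility cuts are violated. The violation of the cut of a vertex $u$ is $\Phi(u)$, and Lemma 1 gives the equivalence.

For (F2), add a variable $\rho$ with the constraint $-\rho\le-1$. Replace each upper bound $\pi_j\le1$ by $\pi_j-\rho\le0$, and replace the first family in (4) by $\pi_{R_i,a}-\sigma_i\le-1$. The new polyhedron $D'$ comes from a network slave with $d\in\{0,-1\}^t$.

Let $C:=\{(\pi,\rho):G\pi\le\rho h,\ \rho\ge0\}$ be the homogenization of the old polyhedron $D$. Subtracting 1 from every $\sigma_i$ maps $D'$ onto $C\cap\{\rho\ge1\}$. A point of this set with $\rho>1$ can be scaled in both directions, so its vertices are the points $(u,1)$ with $u\in U$. Its recession cone is $C$, whose extreme rays are generated by $(u,1)$ for $u\in U$ and $(v,0)$ for $v\in V$. Take

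$$
w':=(w,\,-\eta^*-B),\qquad \eta':=2kK^{H+1}-B>0,
$$

again with $T=I$, $x^*=\mathbf 1$ and $r=w'+\mathbf 1$. A ray $(u,1)$ has value $\Phi(u)-B\le0$, so only the $k$ rays $(v,0)$ are violated. The vertex of $D'$ corresponding to $u$ has value

$$
w^Tu+2kK^{H+1}-\eta^*-B=\Phi(u)+\eta'.
$$

Its violation at $(\mathbf 1,\eta')$ is again $\Phi(u)$.

In both families, $N$ is linear in the number of variables and constraints of (4), and all numbers are integers of absolute value $O(N^{H+2})$.

(a) Take a CNF formula with $\nu$ variables and $\mu$ distinct clauses of at most $q$ literals each, where $q$ is fixed. Partition the variables into blocks $Y_0,\dots,Y_k$ of size at most $\lceil\nu/(k+1)\rceil$. For $i\ge1$, the input $R_i$ ranges over the assignments to $Y_i$.

For every clause $\Gamma$ and every block $Y_i$ with $i\ge1$ that meets it, a map of $R_i$ records whether that assignment satisfies $\Gamma$. A tuple collects these at most $q$ bits, and a map $R_\Gamma$ takes their disjunction. If there are no such blocks, $R_\Gamma$ is the constant map 0 of $R_1$, with value set $\{0,1\}$. For every assignment $\alpha$ to $Y_0$, add the test

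$$
\tau_\alpha:=\{(R_\Gamma,1):\ \alpha\text{ does not satisfy }\Gamma\}.
$$

A choice of the inputs passes $\tau_\alpha$ exactly when, together with $\alpha$, it satisfies the formula.

Here $H\le3$, so all numbers are $O(N^5)$. If every block has at most $p$ assignments, then $N=O((k+\mu)p)$. Hence both $N$ and the construction time are at most $2^{\nu/(k+1)}\nu^{O(1)}$. We may assume $\varepsilon\le1$. An $O(N^{k+1-\varepsilon})$ algorithm would then decide $q$-SAT in time

$$
2^{(1-\varepsilon/(k+1))\nu}\,\nu^{O(1)}
$$

for every $q$, contradicting SETH.

(b) By (3), it suffices to guess a set $J$ with $O(k\log N)$ bits and check by linear programming that $\eta^*<\omega(J)<\infty$. This proves membership.

For hardness, take a Boolean circuit with $p$ inputs and an integer $k$. Let $R_1,\dots,R_k$ range over $\{1,\dots,p\}$, and compute each bit $[R_i=a]$ by a map. From these bits, a circuit of polynomial size and fan-in at most two checks that the $R_i$ are distinct and that the given circuit accepts the characteristic vector of $\{R_1,\dots,R_k\}$. Represent each gate by a tuple followed by a map, and use a single test requiring output 1. The numbers have $O((H+2)\log N)$ bits, so the reduction takes polynomial time. It preserves $k$.

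(c) Use the program of part (a) with $q=3$, $k=\nu$, $Y_0=\emptyset$, and singleton blocks $Y_1,\dots,Y_\nu$. The size and all numbers are polynomial in $\nu+\mu$. □

Part (c) for family (F2) recovers [9, Theorem 1]. Parts (a) and (b) are the strengthening. For instance, with a single violated feasibility cut, the exponent for network slaves with small data is already 2 under SETH.

The construction also gives an equivalence that needs no complexity assumption. Below, the constants in the exponents $O(1)$ do not depend on $k$.

**Corollary 1** *The following statements are equivalent.*

*(i) For some $\varepsilon\in(0,1)$, satisfiability of Boolean circuits with $\nu$ inputs and size $S\ge\nu$ can be decided in time $2^{(1-\varepsilon)\nu}S^{O(1)}$.*

*(ii) For some $\varepsilon\in(0,1)$, the separation problem with a given bound $k$ on the number of violated feasibility cuts can be decided in time $N^{(1-\varepsilon)k}L^{O(1)}$.*

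*(iii) Statement (ii) holds for the instances of one of the two families in Theorem 2.*

*Proof* The check of a set $J$ in (3) can be written as a circuit of size $L^{O(1)}$ with at most $\lceil k\log_2N\rceil$ inputs. So (i) implies (ii), which implies (iii).

Assume (iii), with running time $O(N^{(1-\varepsilon)k}L^\beta)$ for some $\beta\ge1$, and fix an integer $k\ge2\beta/\varepsilon$. Given a circuit, divide its inputs into $k$ blocks of size at most $\lceil\nu/k\rceil$. Use one input register per block, extract each bit by a map, and represent the gates and the output as in the proof of Theorem 2(b). Then $N$, $L$ and the construction time are at most $2^{\nu/k}S^{O(1)}$. Since $k$ is now a constant, the total time is $2^{(1-\varepsilon+\beta/k)\nu}S^{O(1)}\le2^{(1-\varepsilon/2)\nu}S^{O(1)}$. □

## 5 Facet-defining optimality cuts

A vertex of $D$ can give a redundant inequality, and much work on cut selection aims at avoiding weak cuts. Magnanti and Wong [15] generate undominated cuts, while Conforti and Wolsey [7] and Brandenberg and Stursberg [5] aim at facets. The latter methods treat the two types of cuts together. We show that asking for a facet *of the optimality type* destroys the polynomiality in Theorem 1 already for $k=1$.

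Let $X$ be the set of real vectors $x\ge0$ that satisfy all feasibility cuts, and put

$$
\varphi(x):=\max_{u\in U}u^T(r-Tx),\qquad E:=\{(x,\eta):x\in X,\ \eta\ge\varphi(x)\}.
$$

Thus $E$ is the epigraph of the slave value function over $x\ge0$. By LP duality, it is the projection of

$$
\{(x,\eta,y):\ Tx+Qy\ge r,\ \eta\ge d^Ty,\ x\ge0,\ y\ge0\}. \tag{6}
$$

Throughout this section, $E$ is full-dimensional. The cut of $u\in U$ then defines a facet of $E$ exactly when $u^T(r-Tx)=\varphi(x)$ on a nonempty open subset of $X$.

We need a way to select a 0–1 vector through the master variables. Let $P$ be a polytope defined by bounds $0\le\zeta\le\mathbf 1$ and inequalities of the form $\zeta_i\le\zeta_j$, with $\nu$ distinguished coordinates $z=(z_0,\dots,z_{\nu-1})$. Its vertices are its 0–1 points. Let $g(\zeta;\lambda)$ be linear in $\zeta$, with coefficients that are affine functions of $\lambda$ with integer data. We call $(P,g)$ a *generator* if, for every $a\in\{0,1\}^\nu$, there is a $\lambda>0$ such that all vertices maximizing $g(\cdot\,;\lambda)$ have $z=a$.

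The cube with $g=\sum_i(\lambda_i-2)z_i$ is a generator with $\nu$ parameters. With larger coefficients, one parameter suffices. This is closely related to Carstensen's parametric network problems with exponentially many breakpoints [6]. Sweeping through all assignments with one parameter to obtain NP-hardness also appears in Disser and Skutella [8], and in Sugishita and Carvalho [18] for bilevel LPs. We give a direct construction in the form we need.

**Lemma 2** *A generator with a scalar parameter $\lambda$ can be constructed in time polynomial in $\nu$.*

*Proof* Use variables $z_i,\bar z_i$ for $0\le i<\nu$, and variables $p_{ij}$ for $i\ne j$, subject to $p_{ij}\le z_i$ and $p_{ij}\le\bar z_j$. Put $W:=2^{\nu+4}$ and $g:=\sum_iW^ig_i$, where

$$
g_i:=\Big(\lambda-\sum_{j\ge i}2^j\Big)z_i+(2^i-\lambda)\bar z_i+\sum_{j>i}2^j(p_{ij}+p_{ji}).
$$

Every $p_{ij}$ has a positive coefficient in $g$, so $p_{ij}=z_i\bar z_j$ at an optimal vertex. After this substitution,

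$$
g_i=z_i\Big(\lambda-2^i-\sum_{j>i}2^j(1-\bar z_j)\Big)-\bar z_i\Big(\lambda-2^i-\sum_{j>i}2^jz_j\Big). \tag{7}
$$

Given $a$, set $\lambda:=\frac12+\sum_j2^ja_j$. At every 0–1 point, both parentheses in (7) have absolute value below $2^\nu$, so $|g_i|<2^{\nu+1}$.

Compare $(a,\mathbf 1-a)$ with any other 0–1 pair $(z,\bar z)$, and let $i$ be the largest index at which they differ. The terms $g_j$ with $j>i$ agree. At both points, both parentheses in $g_i$ equal

$$
\theta:=\tfrac12+\sum_{j\le i}2^ja_j-2^i.
$$

We have $\theta\ge\frac12$ if $a_i=1$, and $\theta\le-\frac12$ if $a_i=0$. So $g_i=|\theta|$ at $(a,\mathbf 1-a)$, whereas $g_i\le0$ at the other point. That point loses at least $W^i/2$ in term $i$. In the lower terms it gains at most $2^{\nu+2}\sum_{j<i}W^j<W^i/2$. Hence $(a,\mathbf 1-a)$ is the unique optimal pair. □

**Theorem 3** *Deciding whether $(x^*,\eta^*)$ violates an optimality cut that defines a facet of $E$ is strongly NP-hard, even for network slaves where $D$ has exactly one extreme ray, $d\in\{0,1\}^t$, $x^*=\mathbf 1$, $\eta^*$ is a nonnegative integer, and $E$ is full-dimensional. With binary-encoded data, it remains NP-hard if in addition $n=2$.*

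*Proof* We reduce from the NP-complete unweighted Max-Cut problem [12]: given a graph on nodes $0,\dots,\nu-1$ and an integer $\kappa\ge1$ not exceeding the number of edges, is there a cut with at least $\kappa$ edges?

Take a generator $(P,g)$. The variables of $D$ are:

- a vector $\zeta\in P$;
- a variable $o_e\in[0,1]$ for every edge $e=ij$, with $o_e\ge z_i$ and $o_e\ge z_j$;
- a variable $\sigma\ge z_0$.

This is a network slave with $d\in\{0,1\}^t$. The only extreme ray is the unit vector of $\sigma$, and the vertices are the feasible 0–1 points with $\sigma=z_0$. Put

$$
\gamma(\pi):=\sigma-z_0+\sum_{e=ij}(2o_e-z_i-z_j).
$$

Let $\Delta$ be the sum of the absolute values of the coefficients of $g(\cdot\,;\mathbf 1)$, and let $M:=2\Delta+1$. The master variables are $x=(\lambda,\xi)$, with $\xi$ scalar. Define $r$, $T$ and $\eta^*$ by

$$
\pi^T(r-Tx):=g(\zeta;\lambda)+M(2-\xi)\gamma(\pi),\qquad \eta^*:=M\kappa-\Delta-1\ge0. \tag{8}
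$$

The feasibility cut is $\xi\ge2$. So $X=\{\lambda\ge0,\ \xi\ge2\}$, and $E$ is full-dimensional. At $x^*=\mathbf 1$, the value of a vertex $u$ differs from $M\gamma(u)$ by at most $\Delta$. Since $\gamma(u)$ is an integer, the cut of $u$ is violated exactly when $\gamma(u)\ge\kappa$.

Suppose that $u$ defines a facet. Then it is optimal at some $x$ with $\xi>2$, where every $o_e$ has a negative coefficient in (8). Thus $o_e=\max\{z_i,z_j\}$, and

$$
\gamma(u)=\sum_{e=ij}|z_i-z_j| \tag{9}
$$

is the size of the graph cut defined by $z$.

Conversely, fix $a\in\{0,1\}^\nu$ and take the corresponding $\lambda>0$. At $(\lambda,2)$, every vertex of $D$ with $z\ne a$ is strictly suboptimal. There are finitely many vertices, so this remains true on a small open ball inside $X$ near $(\lambda,2)$. Choose a point of this ball at which any two distinct affine functions $u^T(r-Tx)$, $u\in U$, take distinct values. A vertex that is optimal there is optimal in a neighborhood. It therefore defines a facet, and it has $z=a$.

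By (9), the values of $\gamma$ at facet-defining vertices are exactly the cut sizes of the graph. So a violated facet-defining optimality cut exists if and only if the Max-Cut answer is yes. The cube generator gives polynomially bounded data, and the generator of Lemma 2 gives $n=2$. □

Unless P = NP, none of the three limits in Theorem 3 can be improved: one ray, two master variables, and ordinary rather than strong hardness for network slaves with $n=2$. The first part of the next statement is a lexicographic form of the Magnanti–Wong idea [15], included for completeness.

**Proposition 1** *Let $E$ be full-dimensional. A facet-defining optimality cut with largest value at $x^*$ can be found in polynomial time if no feasibility cut is violated, or if $n=1$. It can be found in pseudopolynomial time if the data are integer, $Q$ is totally unimodular, and $n$ is fixed.*

*Proof* Suppose that $x^0:=x^*\in X$. By linear programming over (6), extend it to affinely independent points $x^0,\dots,x^n\in X$. Maximize $\pi^T(r-Tx^j)$ over $D$ lexicographically for $j=0,\dots,n$. These LPs are bounded because $x^j\in X$. A vertex of the final face is optimal at $x^*$. It is also optimal at every convex combination $\sum_j\theta_jx^j$ with positive weights and sufficiently small ratios $\theta_{j+1}/\theta_j$. These combinations contain a nonempty open set, so the cut defines a facet.

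If $n=1$ and $x^*\notin X$, apply this procedure at the endpoint of the interval $X$ nearest to $x^*$. It returns the linear piece of $\varphi|_X$ adjacent to that endpoint. By convexity, no other piece of $\varphi|_X$ has a larger extension at $x^*$.

In the last case, the vertices of $D$ are integer, with entries at most $\|d\|_1$. For fixed $n$, the coefficient vectors $(u^Tr,u^TT)$ thus lie in a box with pseudopolynomially many integer points. For each candidate, test by linear programming over (6) whether its inequality is valid and facet-defining for $E$, and keep the best one. Solving the dual slave at a relative interior point of that facet gives a vertex that generates it. □

## 6 Conclusions

The number of violated feasibility cuts governs the cost of separating optimality cuts. For network slaves with polynomially bounded integer data and fixed $k\ge1$, the optimal exponent is $k+1$ under SETH. For binary-encoded data, the problem is W[P]-complete, and a constant-factor saving in the exponent is equivalent to such a saving for circuit satisfiability.

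If the optimality cut must define a facet, one feasibility cut already makes the problem strongly NP-hard. These worst-case results give further support to the proposal in [9] of generating both types of cuts from a single LP, without prescribing the type.
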